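# A Short Proof of the Convergence and Margin Bounds for the Perceptron with Uneven Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron algorithm with uneven margins comes with two guarantees: an upper bound on its number of updates, and a lower bound on the margin it attains on each class. In this paper we derive both from a single inequality, which describes how one update changes the distance to a multiple of a separating classifier. One choice of the multiple gives the number of updates. Another gives the two margins, with no need to count the updates on either class. The proof takes a few lines, uses no auxiliary results, and improves the constant in the margin bound from $\sqrt8$ to $1+\sqrt2$.

## 1. Introduction

The perceptron algorithm (PA) of Rosenblatt (1958) separates any linearly separable sample, but its hyperplane may pass arbitrarily close to the data. The perceptron algorithm with margins (PAM) avoids this by updating until every signed output exceeds a fixed threshold (Duda and Hart 1973; Krauth and Mézard 1987). For unbalanced problems, Li et al. (2002) gave each class its own threshold. Their main theorem bounds the number of updates and the two margins of the resulting perceptron algorithm with uneven margins (PAUM).

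Their proof follows Novikoff (1962). It estimates the norm of the weight vector from above and its inner product with a separator from below. Comparing the two bounds a weighted count of positive and negative updates. This count is then substituted into the norm estimate to obtain the margins. Later analyses, such as that of Panagiotakopoulos and Tsampouka (2008), also obtain margins from this pair of estimates.

There is a second classical way to prove that the PA stops, which is to show that the distance to a large multiple of a separator decreases. It is due to Ridgway (1962), appears in Block and Levin (1970) and Duda and Hart (1973), and has antecedents in the relaxation methods of Agmon (1954) and Motzkin and Schoenberg (1954). Recently, Bauschke and Tung (2026), whose attribution we follow, extended it to convex inequalities. Our bound on the number of updates is this argument with the thresholds included, and we claim no new idea for it.

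Our contribution is to observe that the same distance also gives the margins, which are the longer half of the theorem. The ratio of margins prescribed by Li et al. is exactly the one for which a single multiple of the separator makes the one-step estimate vanish on both classes. The iterates then stay in a fixed ball, and the size of this ball gives the margin bound. We are not aware of an earlier derivation of the bound along these lines.

In Section 2 we state the algorithm and the theorem and describe the geometry of the argument. Section 3 compares it with earlier proofs. The complete proof is in Appendix A.

## 2. The Algorithm and its Guarantees

Let $\boldsymbol z=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ be a sample, with feature vectors $\mathbf x_i$ in a real inner product space $\mathcal K$ and labels $y_i\in\{-1,+1\}$. Put $R:=\max_i\|\mathbf x_i\|$. We call $y_i(\langle\mathbf w,\mathbf x_i\rangle+b)$ the *signed output* of the classifier $(\mathbf w,b)\in\mathcal K\times\mathbb R$ on example $i$. Its margin on class $j\in\{-1,+1\}$ is

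$$
\gamma_j(\mathbf w,b,\boldsymbol z):=\min_{i:\,y_i=j}\frac{y_i(\langle\mathbf w,\mathbf x_i\rangle+b)}{\|\mathbf w\|}. \tag{2.1}
$$

An empty minimum, or a positive number divided by zero, is read as $+\infty$. These conventions matter only when the sample contains a single class.

**Algorithm 1** PAUM$(\tau_{-1},\tau_{+1})$ (Li et al. 2002)

> **Require:** a learning rate $\eta>0$ and margin parameters $\tau_{-1},\tau_{+1}\ge0$.
>
> Start with $\mathbf w_0=\mathbf 0$, $b_0=0$ and $t=0$.
>
> Pass repeatedly through $i=1,\dots,m$. Whenever $y_i(\langle\mathbf w_t,\mathbf x_i\rangle+b_t)\le\tau_{y_i}$, set
> $$\mathbf w_{t+1}=\mathbf w_t+\eta y_i\mathbf x_i,\qquad b_{t+1}=b_t+\eta y_iR^2,$$
> and increase $t$ by one.
>
> After a pass with no update, **return** $(\mathbf w_t,b_t)$.

### 2.1. Bounds on the Updates and the Margins

The following is Theorem 2.1 of Li et al. (2002), under the same hypotheses and with a better constant in its second part.

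**Theorem 2.1.** *Let $(\mathbf w_{\rm opt},b_{\rm opt})\in\mathcal K\times\mathbb R$ satisfy $\|\mathbf w_{\rm opt}\|=1$, $|b_{\rm opt}|\le R$ and*

$$
\gamma_j(\mathbf w_{\rm opt},b_{\rm opt},\boldsymbol z)\ge\Gamma_j>0\qquad\text{for } j\in\{-1,+1\}. \tag{2.2}
$$

1. *If $\Gamma_{-1}=\Gamma_{+1}=\Gamma$, then Algorithm 1 stops after at most*
$$
4\left(\frac{R^2}{\Gamma^2}+\frac{\max\{\tau_{-1},\tau_{+1}\}}{\eta\Gamma^2}\right) \tag{2.3}
$$
*updates.*

2. *If $\Gamma_{+1}=\psi\,\Gamma_{-1}$, where $\psi:=(\eta R^2+\tau_{+1})/(\eta R^2+\tau_{-1})$, then Algorithm 1 stops, and its output satisfies*
$$
\gamma_j(\mathbf w_t,b_t,\boldsymbol z)>\frac{\Gamma_j\,\tau_j}{(1+\sqrt2)(\eta R^2+\tau_j)}\qquad\text{for } j\in\{-1,+1\}. \tag{2.4}
$$

We prove this in Appendix A. The hypotheses force $R>0$, since otherwise every output of $(\mathbf w_{\rm opt},b_{\rm opt})$ would be zero. The two parts may be applied to different separators. As $1+\sqrt2<\sqrt8$, inequality (2.4) implies the original margin bound, and it raises the guaranteed margins by about 17%.

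### 2.2. A Geometrical View of the Proof

The appendix does not depend on this subsection, but a picture explains why the numbers $c_j:=\eta R^2+\tau_j$ appear. Represent a classifier by the point $(\mathbf w,b/R)$. Its signed output on example $i$ is its inner product with $\mathbf a_i:=y_i(\mathbf x_i,R)$, and an update is a step $\eta\mathbf a_i$.

A step on class $j$ starts at a signed output of at most $\tau_j$ and raises it by at most $2\eta R^2$. At the *midpoint* of the step, the signed output is therefore at most $c_j$. Now take a classifier $\mathbf u$ whose signed outputs on each class $j$ are at least $c_j$. It lies on or beyond the perpendicular bisector of every step, so no step increases the distance to $\mathbf u$. Since the algorithm starts at the origin, it never leaves the ball with centre $\mathbf u$ and radius $\|\mathbf u\|$.

The condition on $\psi$ says that $c_{+1}/\Gamma_{+1}=c_{-1}/\Gamma_{-1}$. Multiplying the given separator by this common value produces such a $\mathbf u$.

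### 2.3. Negative Margin Parameters

When discussing their experiments, Li et al. remark that the theorem also holds for slightly negative margin parameters. This is true of part 1, whose proof below needs only $\max_j c_j>0$. It is not true of part 2, so the restriction to nonnegative parameters there is not a weakness of our proof.

To see this, let $0<\varepsilon<1/2$. On the real line take a positive example at $1$ and a negative example at $-1+\varepsilon$, with $\eta=1$, $\tau_{+1}=0$ and $\tau_{-1}=-2\varepsilon$. The separator $(1,0)$ meets the conditions of part 2 with $\Gamma_{+1}=1$ and $\Gamma_{-1}=1-2\varepsilon$. The algorithm makes one update and returns $(1,1)$, whose margin on the negative class is $-\varepsilon$. This is below both $-2\varepsilon/\sqrt8$ and $-2\varepsilon/(1+\sqrt2)$.

## 3. Comparison with Earlier Proofs

The only earlier proof of the full theorem known to us is that of Li et al. (2002). It can be shortened by using a weighted count from the start and treating both parts together, so Table 1 includes this merged version as well.

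| | Li et al. | Li et al., merged | Appendix A |
|---|---|---|---|
| Quantities followed along the run | norm, inner product | norm, inner product | one distance |
| One-step estimates | 3 | 2 | 1 |
| Class-weighted count of updates | yes | yes | no |
| Quadratic inequalities solved for a count | 2 | 1 | 0 |
| Count substituted into a norm estimate | yes | yes | no |
| Uses of Cauchy–Schwarz or the triangle inequality | 2 | 1 | 1 |
| Constant in the margin bound | $\sqrt8$ | $\sqrt8$ | $1+\sqrt2$ |

*Table 1.* The ingredients of the proofs.

The saving comes from the point at which distances are centred. Novikoff's method measures distance from the origin, and its estimate grows with each update by an amount that depends on the class. A second estimate and a weighted count are needed to control that growth. Distance from the centre in Section 2.2 does not grow, so these steps disappear.

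The shorter argument also loses nothing in the classical special cases. Suppose that both biases are fixed at zero, $\tau_{\pm1}=\tau$ and $\Gamma_{\pm1}=\Gamma$. Deleting the bias terms in Appendix A gives $D_0=s^2$, and (A.1) holds with $c_j=\tau+\eta R^2/2$. The same two choices of $s$ then give at most $(R^2+2\tau/\eta)/\Gamma^2$ updates and a margin greater than $\Gamma\tau/(2\tau+\eta R^2)$. These are the usual guarantees for the PAM, and at $\tau=0$ the first is Novikoff's bound.

## 4. Conclusions

Both guarantees for the PAUM follow from expanding one squared distance. For a large multiple of the separator, each update lowers this quantity by at least a fixed amount, which bounds the number of updates. For a smaller multiple, no update raises it, which bounds the weight vector and hence the margins. We have not determined whether the resulting constant $1+\sqrt2$ is the best possible.

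## A. Proof of Theorem 2.1

*Proof.* Write $c_j:=\eta R^2+\tau_j>0$. For a scale $s>0$, let

$$
D_t:=\|\mathbf w_t-s\mathbf w_{\rm opt}\|^2+\frac{(b_t-sb_{\rm opt})^2}{R^2},\qquad\text{so that}\quad D_0\le2s^2 .
$$

For an update on an example $i$ of class $j$, expanding the squares gives

$$
\begin{aligned}
D_{t+1}-D_t
&=2\eta\,\underbrace{y_i(\langle\mathbf w_t,\mathbf x_i\rangle+b_t)}_{\le\,\tau_j}
+\eta^2\underbrace{(\|\mathbf x_i\|^2+R^2)}_{\le\,2R^2}
-2\eta s\,\underbrace{y_i(\langle\mathbf w_{\rm opt},\mathbf x_i\rangle+b_{\rm opt})}_{\ge\,\Gamma_j}\\
&\le 2\eta\,(c_j-s\Gamma_j).
\end{aligned}\tag{A.1}
$$

1. Take $s=2c/\Gamma$, where $c:=\max_jc_j$. By (A.1), every update lowers $D_t$ by at least $2\eta c$. As $D_t\ge0$, there are at most $2s^2/(2\eta c)=4c/(\eta\Gamma^2)$ updates, which is (2.3).

2. The algorithm stops, by part 1 with $\Gamma=\min_j\Gamma_j$. Take $s=c_{+1}/\Gamma_{+1}=c_{-1}/\Gamma_{-1}$. By (A.1), $D_t$ never increases, so
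$$
\|\mathbf w_t\|\le\|s\mathbf w_{\rm opt}\|+\sqrt{D_t}\le(1+\sqrt2)\,s .
$$
When the algorithm stops, all signed outputs on class $j$ exceed $\tau_j\ge0$. Dividing by $\|\mathbf w_t\|$ gives $\gamma_j(\mathbf w_t,b_t,\boldsymbol z)>\tau_j/\big((1+\sqrt2)s\big)$, which is (2.4). □
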